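# The Sample Complexity of Calibrated and Nearly Minimax Updating of Sets of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose uncertainty about an observation $X$ and an outcome $Y$ is described by a set $\mathcal P$ of distributions cannot, in general, update in a way that is both calibrated and minimax optimal. We determine how much data removes this conflict. Suppose that $X$ takes finitely many values, $Y$ takes $k$ values, $\mathcal P$ is closed and convex, and the agent sees independent samples from an unknown member of $\mathcal P$. From $O(\epsilon^{-(k+3)/2}\log\frac1{\epsilon\beta})$ samples she can find a partition of the values of $X$ and a set of distributions that is rectangular with respect to it. With probability at least $1-\beta$, this set contains the true distribution, and its minimax value exceeds that of $\mathcal P$ by at most $\epsilon$ for every loss function with values in $[0,1]$. Conditioning the new set on the observed cell is calibrated, and is exactly minimax optimal for that set. The constant in the bound depends only on $k$. For small $\epsilon$ and $\beta\le1/4$, we prove a matching worst-case lower bound, which also covers randomized updates that involve no conditioning. We make no claims about running time.

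## 1 Introduction

Consider a forecaster who knows only that the joint distribution of an observation $X$ and an outcome $Y$ lies in a set $\mathcal P$. She sees the value of $X$ and publishes a set of distributions for $Y$. Each of her clients has a loss function that she does not know, and takes the action that is minimax relative to the published set. What should she publish?

Grünwald and Halpern (2007, 2011) (GH below) study two requirements. The first is *a priori minimax optimality*: a client should do as well, in the worst case, as if he had planned his response to every observation in advance. The second is *calibration*: conditional on a set being published, the distribution of $Y$ should lie in that set. GH connect calibration to *$\mathcal C$-conditioning*, in which the agent conditions on the cell of a partition $\mathcal C$ that contains her observation. They ask whether the a priori minimax rule always arises from $\mathcal C$-conditioning, and use the Monty Hall problem to show that it does not. Their explanation is game-theoretic. An agent who conditions is guarding against a bookie who picks the distribution after the observation, and this bookie is stronger than one who must pick it beforehand. Fröhlich and Williamson (2024) find a similar tension between calibration and optimal scores.

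There are two standard responses. One is to work with *rectangular* sets (Epstein and Schneider 2003), for which the tension disappears. But most sets are not rectangular, and enlarging a set to make it so can destroy all the information in it. The other is to let the update depend on the decision problem (Hanany and Klibanoff 2007; Lim and Park 2026), which our forecaster cannot do.

A forecaster usually has a further resource, namely, a record of past cases. If $X$ takes few values, she can estimate the true distribution from it. If $X$ is a weather map or a medical history, she cannot, since she will hardly ever see the same value twice. She must then continue to rely on $\mathcal P$. Can a record that is far too short to identify the distribution still reconcile calibration with minimax optimality?

We show that it can, and find the length required. We assume finite spaces, losses in $[0,1]$, a closed convex set $\mathcal P$, and independent samples from one member of $\mathcal P$. If $Y$ takes $k$ values, then with
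$$\Theta\!\left(\epsilon^{-(k+3)/2}\log\frac1{\epsilon\beta}\right)$$
samples the agent can exchange $\mathcal P$ for a set that is rectangular with respect to some partition. With probability $1-\beta$, the new set contains the truth, and no client's minimax value rises by more than $\epsilon$. The constants depend on $k$ alone. The lower bound is a worst-case bound over $\mathcal P$, for small $\epsilon$. It applies to every calibrated update whose published worst-case losses average to at most the a priori value plus $\epsilon$.

Thus, GH's question has a positive answer once data are allowed. There is something to condition on, it is the same for all loss functions, and no other form of calibrated updating reaches this guarantee with substantially less data.

The main tool is a partition theorem. Every finitely supported distribution of posteriors on $k$ outcomes can be coarsened to $O(\epsilon^{-(k-1)/2})$ cells so that the Bayes risk rises by at most $\epsilon$ for *all* loss functions at once. For one loss function, this number of cells follows from polytope approximation (Dudley 1974); see Kartowsky and Tal (2019) for the logarithmic loss. The simultaneous statement resembles the partitions of Matoušek (1992), with convex functions in place of hyperplanes.

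The closest work in learning theory concerns *omniprediction* (Gopalan et al. 2022), where one forecast must serve many loss functions. Hu, Tian, and Yang (2026) obtain multiclass omnipredictors from about $\epsilon^{-(k+1)}$ samples. Our argument gives that exponent too if the partition theorem is replaced by a uniform grid. A recent preprint (arXiv:2612.32399) studies the sample complexity of the same problem and, as we do, uses covers of the concave Bayes risks. An omnipredictor announces a single distribution and competes with a given class of predictors. Our agent must announce sets that are exactly calibrated, and is charged for their worst members. Kiyani et al. (2025) go in the opposite direction: they start with a partially calibrated forecaster and derive minimax decisions for the set of distributions consistent with it.

Section 2 sets up the framework. Section 3 states the main theorem, and Section 4 explains how the partition is chosen. Section 5 gives the lower bounds, and Section 6 discusses the scope of the results. Proofs are in the appendix.

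## 2 Notation and Definitions

**Preliminaries:** The variables $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$, where $|\mathcal Y|=k\ge2$. We write $\Delta(S)$ for the distributions on $S$. Throughout, $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ is nonempty, closed, and convex. A *table* is a nonnegative function $Q$ on $\mathcal X\times\mathcal Y$. Its rows are the vectors $Q(x,\cdot)$. For $C\subseteq\mathcal X$, let $Q(C,\cdot)$ be the sum of the rows in $C$, and let $Q(C)$ be their total mass. The notation $a\lesssim b$ means that $a\le Kb$ for a constant $K$ that depends only on $k$.

**Loss Functions:** A *loss function* is a map $L:\mathcal Y\times\mathcal A\to[0,1]$, where $\mathcal A$ is a finite set of actions. Different loss functions may have different action sets, of any size. For a nonnegative vector $w$ indexed by $\mathcal Y$, let
$$H_L(w)=\min_{a\in\mathcal A}\sum_y w(y)L(y,a).$$
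This function is concave, positively homogeneous, and 1-Lipschitz for $\|\cdot\|_1$.

**Decision Rules:** A *decision rule* is a map $\delta:\mathcal X\to\Delta(\mathcal A)$, and $L_\delta(x,y)=\sum_a\delta(x)(a)L(y,a)$. The *a priori minimax value* is
$$V_{\mathcal P}(L)=\min_\delta\max_{\Pr\in\mathcal P}E_{\Pr}[L_\delta]=\max_{\Pr\in\mathcal P}\sum_xH_L(\Pr(x,\cdot)).\tag{1}$$
The second equality is the minimax theorem. This is the value of GH's $\mathcal P$-game, in which the bookie chooses $\Pr$ before $X$ is observed.

**Updates:** A *forecast* is a nonempty closed convex set $R\subseteq\Delta(\mathcal Y)$. A client who is given $R$ takes a randomized action $\alpha$ attaining
$$h_L(R)=\min_{\alpha\in\Delta(\mathcal A)}\max_{v\in R}\sum_{y,a}v(y)\alpha(a)L(y,a)=\max_{v\in R}H_L(v).\tag{2}$$
An *update* assigns a forecast to each $x$. A *randomized update* assigns to each $x$ a lottery over finitely many forecasts, drawn independently of $Y$ given $X$. In either case, $\Pi$ denotes both the update and the published forecast. An update does not depend on $L$.

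**Definition 2.1:** $\Pi$ is *calibrated for* $\Pr$ if the distribution of $Y$ given $\Pi=R$ lies in $R$, for every $R$ that is published with positive probability. It is *$\epsilon$-adequate for* $\Pr$ if it is calibrated for $\Pr$ and
$$E_{\Pr}[h_L(\Pi)]\le V_{\mathcal P}(L)+\epsilon\quad\text{for every loss function }L.\tag{3}$$

The first condition is that of GH (2007). The left side of (3) is the client's loss against a bookie who sees the forecast and then picks its worst member. By calibration, it is also an upper bound on the client's actual expected loss. So an adequate update nearly achieves the a priori value, whether or not the bookie gets this second move.

Without data, adequacy for all of $\mathcal P$ can be out of reach.

**Example 2.2:** Let $\mathcal X=\mathcal Y=\{0,1\}$ and $\mathcal P=\{\Pr:\Pr(X\ne Y)\le0.01\}$. Guessing that $Y=X$ has error probability at most $0.01$. However, for each $y$, some member of $\mathcal P$ makes $Y=y$ certain and gives both observations positive probability. An update that is calibrated for all of $\mathcal P$ must therefore always publish $\Delta(\mathcal Y)$. A client who wants to guess $Y$ then tosses a fair coin.

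## 3 Learning a Rectangular Set

We first describe the sets for which $\mathcal C$-conditioning does everything that we want. The condition is Epstein and Schneider's rectangularity, applied to the coarsened observation.

**Definition 3.1:** Let $\mathcal C$ be a partition of $\mathcal X$, and let $\mathcal C(x)$ be the cell containing $x$. A set $\mathcal R$ is *$\mathcal C$-rectangular* if there are a nonempty closed convex set $\mathcal M\subseteq\Delta(\mathcal C)$ and forecasts $R_C$, for $C\in\mathcal C$, such that
$$\mathcal R=\{\Pr\in\Delta(\mathcal X\times\mathcal Y):(\Pr(C))_{C\in\mathcal C}\in\mathcal M,\ \ \Pr(C,\cdot)\in\Pr(C)\,R_C\text{ for all }C\}.$$

Conditioning $\mathcal R$ on a cell $C$ that can have positive probability gives exactly the forecast $R_C$.

**Proposition 3.2:** *If $\mathcal R$ is $\mathcal C$-rectangular, then the update $x\mapsto R_{\mathcal C(x)}$ is calibrated for every member of $\mathcal R$. For every $L$, each rule that takes a minimax action for $R_{\mathcal C(x)}$ at every $x$ is a priori minimax optimal for $\mathcal R$, and*
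$$V_{\mathcal R}(L)=\max_{m\in\mathcal M}\sum_Cm_C\,h_L(R_C).$$

A *procedure* is a map, possibly randomized, whose input is a sample $(x_1,y_1),\dots,(x_T,y_T)$. It may depend on $\mathcal P$, but not on the true distribution or on a loss function. The following is our main result.

**Theorem 3.3:** *For each $k\ge2$ there is a constant $K$ with the following property. Let $\mathcal X$ be finite, let $\mathcal P$ be closed and convex, let $0<\epsilon,\beta\le1/4$, and let*
$$T\ge K\epsilon^{-(k+3)/2}\log\frac1{\epsilon\beta}.$$
*Then some procedure outputs a partition $\mathcal C$ with at most $K\epsilon^{-(k-1)/2}$ cells and a $\mathcal C$-rectangular set $\mathcal R$ such that, for every $\Pr\in\mathcal P$, given $T$ independent samples from $\Pr$, with probability at least $1-\beta$:*

*(a) $\Pr\in\mathcal R$; and*

*(b) $V_{\mathcal R}(L)\le V_{\mathcal P}(L)+\epsilon$ for every loss function $L$.*

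The set $\mathcal R$ need not be contained in $\mathcal P$. An agent who wants only to discard distributions can use the intersection.

**Corollary 3.4:** *Suppose that (a) and (b) hold, and let $\mathcal P'=\mathcal P\cap\mathcal R$. Then $\mathcal P'$ contains the true distribution, and $\mathcal C$-conditioning of $\mathcal P'$ is $\epsilon$-adequate for every member of $\mathcal P'$.*

Here the forecast on a cell $C$ is the closure of $\{Q(C,\cdot)/Q(C):Q\in\mathcal P',\,Q(C)>0\}$, or $R_C$ if this set is empty. The procedure tosses coins while it constructs $\mathcal C$, but the resulting update is deterministic.

## 4 Choosing What to Condition On

Given a partition, it is easy to attach a confidence region to each cell, as is done by Gupta, Podkopaev, and Ramdas (2020). The difficulty lies in choosing the partition. It must have few cells, so that the regions are small, and yet retain what every client needs to know. We begin with the case where the distribution of posteriors is known.

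**Theorem 4.1:** *For each $k\ge2$ there is a constant $K$ with the following property. Let $0<\eta\le1$ and $n=\eta^{-(k-1)/2}$. There is a family $\mathcal F$ of at most $e^{Kn}$ partitions of $\Delta(\mathcal Y)$, each with at most $Kn$ cells, such that for every finitely supported distribution $\nu$ on $\Delta(\mathcal Y)$, some partition in $\mathcal F$ satisfies*
$$\sum_{c:\,\nu(c)>0}\nu(c)H_L(\bar v_c)\le\int H_L\,d\nu+K\eta\quad\text{for every loss function }L.$$
*Here $\bar v_c$ is the mean of $\nu$ conditional on the cell $c$.*

A grid of mesh $\sqrt\eta$ has the right number of cells, but does not work. If $\nu$ is concentrated near a hyperplane at which some client changes his action, that client can lose an amount of order $\sqrt\eta$. The cells must be thin across such a hyperplane, and likewise across curved surfaces.

We take their shapes from a regularized optimal transport between $\nu$ and the uniform distribution on a cube. A single volume inequality then controls all loss functions together. We use the self-concordance of logarithmic Laplace transforms, due to Bubeck and Eldan (2015). Covers by slowly varying ellipsoids are familiar from convex approximation (Abdelkader and Mount 2018).

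The agent does not know the true posteriors, and cannot estimate them. Nevertheless, she can find a partition under which the true distribution is nearly as informative as the worst case of $\mathcal P$.

**Proposition 4.2:** *For each $k\ge2$ there is a constant $K$ with the following property. Let $0<\eta\le1$ and $n=\eta^{-(k-1)/2}$. Some procedure, given $2\lceil n/\eta^2\rceil$ independent samples from any $\Pr\in\mathcal P$, outputs a partition $\mathcal C$ of $\mathcal X$ with at most $Kn$ cells such that, with probability at least $1/2$,*
$$\sum_{C\in\mathcal C}H_L(\Pr(C,\cdot))\le V_{\mathcal P}(L)+K\eta\quad\text{for every }L.\tag{4}$$

The agent builds a table from rows of members of $\mathcal P$, in such a way that no partition in $\mathcal F$ distinguishes it from the truth. She then applies Theorem 4.1 to the posteriors of this table. The small size of $\mathcal F$ is what keeps the sample short.

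The members of $\mathcal P$ are selected by the minimax method for calibration (Foster and Vohra 1998, who credit it to Hart; see also Lee et al. 2021). The goal is a form of outcome indistinguishability (Dwork et al. 2021). To obtain a genuine partition, we restrict to a confidence region and then fix an independent random choice at each observation. Noarov and Roth (2026) use a similar device to derandomize predictors.

## 5 Lower Bounds

One might hope that some other kind of update makes better use of the data. The next result shows that none does, even as regards the logarithm.

**Theorem 5.1:** *For each $k\ge2$ there are $\epsilon_0,c_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, there are a finite $\mathcal X$ and a polytope $\mathcal P$ with the following property. Let $0<\beta\le1/4$. Suppose that, for every $\Pr\in\mathcal P$, a procedure given $T$ independent samples from $\Pr$ outputs a randomized update that is $\epsilon$-adequate for $\Pr$ with probability at least $1-\beta$. Then*
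$$T\ge c_0\,\epsilon^{-(k+3)/2}\log\frac1{\epsilon\beta}.$$

By Corollary 3.4, Theorem 3.3 is therefore optimal up to a factor depending on $k$.

Most of this cost remains if we give up calibration. Call an update *$\epsilon$-useful for* $\Pr$ if, for every $L$, some choice of minimax actions for the published forecasts has expected loss at most $V_{\mathcal P}(L)+\epsilon$ under $\Pr$.

**Theorem 5.2:** *Theorem 5.1 remains true with "$\epsilon$-adequate" replaced by "$\epsilon$-useful" and the conclusion replaced by $T\ge c_0\,\epsilon^{-(k+2)/2}$.*

The reason is that a client with a fixed forecast never uses an action more when a constant is added to its loss. An a priori minimax rule may have to do exactly that, because the surcharge changes the bookie's choice.

## 6 Discussion

GH show that calibration leads to $\mathcal C$-conditioning and that the minimax criterion can lead away from it. We have shown that the disagreement can be made arbitrarily small with an amount of data that does not depend on $\mathcal P$ or on $\mathcal X$. In the worst case over $\mathcal P$, and at fixed confidence, the best achievable $\epsilon$ after $T$ samples is of order $(\log T/T)^{2/(k+3)}$, and $\mathcal C$-conditioning attains it. Rectangularity, which is usually imposed as an assumption on beliefs, can be acquired from data at a known price.

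Three limitations should be noted. First, the benchmark is the value of the original set $\mathcal P$. We do not claim to compete with the Bayes rule for the true distribution, or with the minimax rule for $\mathcal P\cap\mathcal R$. Second, our procedure searches very large finite families, and we have not tracked how the constants grow with $k$. Third, the bookie keeps one distribution throughout. We do not know whether the same rate holds, with calibration measured by empirical frequencies, if he may choose a new member of $\mathcal P$ in each round. The partition would then have to change as the forecasts are being issued.

## References

Abdelkader, A. and D. Mount (2018). Economical Delone sets for approximating convex bodies. In *Proc. SWAT*.

Bronshtein, E. M. (1976). $\epsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal* 17, 393–398.

Bubeck, S. and R. Eldan (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. In *Proc. COLT*. arXiv:1412.1587.

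Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 227–236.

Dwork, C., M. Kim, O. Reingold, G. Rothblum, and G. Yona (2021). Outcome indistinguishability. In *Proc. STOC*.

Epstein, L. and M. Schneider (2003). Recursive multiple-priors. *Journal of Economic Theory* 113, 1–31.

Foster, D. and R. Vohra (1998). Asymptotic calibration. *Biometrika* 85, 379–390.

Fröhlich, C. and R. Williamson (2024). Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001.

Gopalan, P., A. Kalai, O. Reingold, V. Sharan, and U. Wieder (2022). Omnipredictors. In *Proc. ITCS*.

Grünwald, P. and J. Halpern (2007). A game-theoretic analysis of updating sets of probabilities. arXiv:0711.3235.

Grünwald, P. and J. Halpern (2011). Making decisions using sets of probabilities: updating, time consistency, and calibration. *Journal of Artificial Intelligence Research* 42, 393–426.

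Gupta, C., A. Podkopaev, and A. Ramdas (2020). Distribution-free binary classification: prediction sets, confidence intervals and calibration. In *Proc. NeurIPS*.

Hanany, E. and P. Klibanoff (2007). Updating preferences with multiple priors. *Theoretical Economics* 2, 261–298.

Hu, L., K. Tian, and C. Yang (2026). Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.

Kartowsky, A. and I. Tal (2019). Greedy-merge degrading has optimal power-law. *IEEE Transactions on Information Theory* 65.

Kiyani, S., H. Hassani, G. Pappas, and A. Roth (2025). Robust decision making with partially calibrated forecasts. arXiv:2510.23471.

Lee, D., G. Noarov, M. Pai, and A. Roth (2021). Online minimax multiobjective optimization: multicalibeating and other applications. arXiv:2108.03837.

Lim, C. and Y. Park (2026). Dynamically consistent statistical decisions. arXiv:2607.10519.

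Matoušek, J. (1992). Efficient partition trees. *Discrete and Computational Geometry* 8, 315–334.

Nesterov, Y. and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Noarov, G. and A. Roth (2026). Optimal deterministic multicalibration and omniprediction. Preprint.

*The sample complexity of multi-class omniprediction* (2026). arXiv:2612.32399.

## A Proofs

Let $d=k-1$ and $\mathcal Y=\{0,\dots,d\}$. We identify a distribution on $\mathcal Y$ with its last $d$ coordinates, so that $\Delta(\mathcal Y)$ becomes a simplex $S$ inside the cube $I=[0,1]^d$. The expected loss of an action is then an affine function on $\mathbb R^d$ with gradient in $[-1,1]^d$. Hence $-H_L$ extends from $S$ to a convex function on $\mathbb R^d$ with subgradients in $[-1,1]^d$. We write $|\cdot|$ for the Euclidean norm.

Besides textbook inequalities, we use three published results.

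**(F1)** (Bronshtein 1976.) Any class of convex functions on $I$ that are bounded by $b$ and $b$-Lipschitz contains, for each $\eta\in(0,1]$, an $\eta$-net in the supremum norm with at most $\exp(K_{d,b}\,\eta^{-d/2})$ elements.

**(F2)** (Bubeck and Eldan 2015, Lemma 2.) A real random variable $Z$ with a log-concave density satisfies $|E(Z-EZ)^3|\le2(\operatorname{Var}Z)^{3/2}$.

**(F3)** (Nesterov and Nemirovskii 1994, Theorem 2.1.1.) Let $\Phi$ be smooth on $\mathbb R^d$ with positive definite Hessian, and let $\|h\|_v^2=h^\top\Phi''(v)h$. Suppose that $|D^3\Phi(v)[h,h,h]|\le2\|h\|_v^3$ for all $v$ and $h$. If $\|v-q\|_q\le s<1$, then $(1-s)\|h\|_q\le\|h\|_v\le\|h\|_q/(1-s)$ for all $h$.

### Proof of Proposition 3.2

The event $\Pi=R$ is a union of cells with $R_C=R$. Under a member of $\mathcal R$, the distribution of $Y$ given this event is a mixture of members of $R$, and so lies in $R$.

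A rule that takes minimax actions for $R_C$ on $C$ uses one such action per published forecast, say $\alpha_C$. Its expected loss under $\Pr\in\mathcal R$ is at most $\sum_C\Pr(C)h_L(R_C)$. (As throughout, the client sees only the forecast, so ties are broken in the same way at all points of a cell.)

Conversely, fix $m\in\mathcal M$. Put mass $m_C$ on one point of each cell $C$, and give $Y$ there a distribution that maximizes $H_L$ on $R_C$. This defines a member of $\mathcal R$, against which every rule loses at least $\sum_Cm_Ch_L(R_C)$, by (2). ∎

### Proof of Theorem 4.1

Let $\Psi$ be the class of convex 1-Lipschitz functions $\psi$ on $I$ with $\psi(0)=0$. By (F1), it contains an $\eta$-net $\Psi_0$ with $\log|\Psi_0|\lesssim n$. We associate a partition with each $\psi\in\Psi_0$, and let $\mathcal F$ consist of these partitions.

*Step 1: the partition associated with $\psi$.* For $v\in\mathbb R^d$, define
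$$F(v)=\log\int_Ie^{(\langle p,v\rangle-\psi(p))/\eta}\,dp,\qquad \mu^\psi_v(p)=e^{(\langle p,v\rangle-\psi(p))/\eta-F(v)}.$$
Then $\mu_v^\psi$ is a log-concave probability density on $I$. Under it, $p/\eta$ has mean $\nabla F(v)$ and covariance $F''(v)$. Moreover, $D^3F(v)[h,h,h]$ is the third central moment of $\langle p,h\rangle/\eta$. Linear images of log-concave distributions are log-concave, so (F2) shows that
$$\Phi(v)=F(v)+|v|^2/2$$
satisfies the hypothesis of (F3).

Write $A(v)=\Phi''(v)$, $D_q=\det A(q)$, and $B(q,s)=\{v:\|v-q\|_q\le s\}$. The volume of $B(q,s)$ is a constant times $s^dD_q^{-1/2}$. Let $r=1/20$. On $B(q,6r)$, all the local norms are within a factor 2 of $\|\cdot\|_q$. Since $\|h\|_q\ge|h|$, this ball lies in $\Omega=[-1,2]^d$ whenever $q\in S$.

Choose a maximal set of *centers* $q\in S$ whose balls $B(q,r)$ are disjoint. It is finite because $A$ is bounded. For any $v\in S$, the ball $B(v,r)$ meets $B(q,r)$ for some center $q$. Applying (F3) twice gives
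$$\|v-q\|_q\le r+r/(1-r)^2\le3r.$$
Order the centers, and assign each $v\in S$ to the first $q$ with $v\in B(q,3r)$. This defines the partition. Its cells satisfy $c_q\subseteq B(q,3r)$.

A point $z$ lies in at most $28^d$ of the balls $B(q,6r)$. Indeed, if $z\in B(q,6r)$, then $B(q,r)$ is contained in $B(z,14r)$ and contains a translate of $B(z,r/2)$, and the balls $B(q,r)$ are disjoint.

*Step 2: a volume inequality.* Let $G$ be smooth and convex on $\mathbb R^d$, with gradient in $[-1,1]^d$. The gradient of the strictly convex function $\Phi+G/\eta$ is injective, and maps $\Omega$ into a cube of side $6/\eta$. By a change of variables,
$$\int_\Omega\det(A+G''/\eta)\lesssim\eta^{-d}.\tag{5}$$
Take $G=0$. The integral of $\sqrt{\det A}$ over each $B(q,r)$ is bounded below by a positive constant. So, by Cauchy–Schwarz, the number of centers is
$$\lesssim\int_\Omega\sqrt{\det A}\lesssim\eta^{-d/2}=n.$$

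For general $G$, we use the inequality $\det(A+W)\ge\det A\cdot\operatorname{tr}(A^{-1}W)$, valid for positive semidefinite $W$. With (5), it gives
$$\int_\Omega\det A\cdot\operatorname{tr}(A^{-1}G'')\lesssim\eta^{1-d}.\tag{6}$$
Let $G_q\ge0$ be $G$ minus its tangent plane at $q$, and let $N_q$ be the maximum of $G_q$ on $B(q,3r)$. Put $g(z)=G_q(q+3rA(q)^{-1/2}z)$. If $|z|\le1$, then $g(z)$ is at most the average of $g$ over the unit ball around $z$. Hence $N_q\lesssim\int_{|z|\le2}g$.

Since $g$ is convex and $g(0)=0$, we have $g(z)\le\langle\nabla g(z),z\rangle$. The divergence theorem therefore gives $\int_{|z|=s}g\le s\int_{|z|\le s}\operatorname{tr}g''$. Integrating over $s\in[0,2]$ and changing variables back,
$$N_q\lesssim D_q^{1/2}\int_{B(q,6r)}\operatorname{tr}(A(q)^{-1}G'').$$
Multiply by $D_q^{1/2}$ and sum over the centers. The matrices $A(v)$ and $A(q)$ are comparable on $B(q,6r)$, and these balls have bounded overlap. So (6) yields
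$$\sum_qD_q^{1/2}N_q\lesssim\eta^{1-d}.\tag{7}$$
This holds for every $\psi$ and every $G$.

*Step 3: matching $\psi$ to $\nu$.* Let $v$ range over the support of $\nu$, and consider the following function of real weights $w=(w_v)$:
$$\int_I\log\sum_ve^{w_v+\langle p,v\rangle/\eta}\,dp-\sum_v\nu(v)w_v.$$
It is unchanged when a constant is added to all the weights, and it is at least $\max_vw_v-\sum_v\nu(v)w_v$. It therefore has a minimizer. For this minimizer, let
$$\psi^*(p)=\eta\log\sum_ve^{w_v+\langle p,v\rangle/\eta},$$
where the weights are shifted so that $\psi^*(0)=0$. The function $\psi^*$ is convex with gradient in $S$, so $\psi^*\in\Psi$.

The first-order condition says that $e^{w_v+(\langle p,v\rangle-\psi^*(p))/\eta}$ has integral $\nu(v)$ over $I$. This function thus equals $\nu(v)\mu_v^{\psi^*}(p)$. Summing over $v$ gives $\sum_v\nu(v)\mu_v^{\psi^*}=1$ on $I$.

Choose $\psi\in\Psi_0$ within $\eta$ of $\psi^*$. Then $\mu_v^\psi\le e^2\mu_v^{\psi^*}$, so
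$$\sum_v\nu(v)\mu_v^\psi(p)\le e^2\quad\text{for all }p\in I.\tag{8}$$

We use the partition associated with this $\psi$. Fix a center $q$, and let $\|z\|_*^2=z^\top A(q)^{-1}z$. On $B(q,3r)$ we have $0\preceq F''\preceq4A(q)$. So for $v\in c_q$,
$$\|\nabla F(v)-\nabla F(q)\|_*\le4\|v-q\|_q\le1,$$
and hence
$$E_{p\sim\mu_v^\psi}\|p/\eta-\nabla F(q)\|_*^2\le4d+1.$$
By Markov's inequality, each such $\mu_v^\psi$ gives probability at least $1/2$ to the ellipsoid $\{p:\|p/\eta-\nabla F(q)\|_*^2\le8d+2\}$. Its volume is a constant times $\eta^dD_q^{1/2}$. Integrating (8) over its intersection with $I$, we obtain
$$\nu(c_q)\lesssim\eta^dD_q^{1/2}.\tag{9}$$

*Step 4: conclusion.* Subtracting an affine function from $G$ does not change $\int_{c_q}G\,d\nu-\nu(c_q)G(\bar v_{c_q})$. Replacing $G$ by $G_q$ shows that this quantity is at most $\nu(c_q)N_q$. By (7) and (9),
$$\int G\,d\nu-\sum_q\nu(c_q)G(\bar v_{c_q})\lesssim\eta^d\sum_qD_q^{1/2}N_q\lesssim\eta.$$
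By mollification, $-H_L$ is a uniform limit of functions $G$ of the kind considered in Step 2. The theorem follows. ∎

### Proof of Proposition 4.2

Let $T_0=\lceil n/\eta^2\rceil$. For a table $Q$, let $Q_x\in S$ be its normalized row at $x$, or a fixed point of $S$ if the row is zero.

*Step 1: a confidence region.* Let $\widehat\Pr$ be the empirical distribution of the first $T_0$ samples. Then $E\|\widehat\Pr-\Pr\|_2^2\le1/T_0$. So, with probability at least $3/4$, $\Pr$ belongs to the compact convex set
$$\mathcal P_0=\{Q\in\mathcal P:\|Q-\widehat\Pr\|_2^2\le4/T_0\}.$$
If $\mathcal P_0$ is empty, the procedure outputs the trivial partition. From now on, we condition on a first sample for which $\Pr\in\mathcal P_0$. Then
$$\sum_x\|Q(x,\cdot)-\Pr(x,\cdot)\|_1^2\le16k/T_0\quad\text{for all }Q\in\mathcal P_0.\tag{10}$$

*Step 2: selecting members of $\mathcal P_0$.* A *test* is a function $f:S\times\mathcal Y\to\{-1,1\}$ that, for some partition in $\mathcal F$, depends on its first argument only through the cell. The set $\mathcal T$ of tests satisfies $\log|\mathcal T|\lesssim n$. Write $f^Q(x,y)=f(Q_x,y)$.

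Let $(x_t,y_t)$, for $t=1,\dots,T_0$, be the remaining samples. We choose $Q^t\in\mathcal P_0$ before looking at $(x_t,y_t)$. Put
$$U_t(f)=\sum_{s\le t}\left(f^{Q^s}(x_s,y_s)-E_{Q^s}[f^{Q^s}]\right).$$
At time $t$, let $\pi$ be the distribution on tests with $\pi(f)\propto e^{\eta U_{t-1}(f)}$. For $Q,P\in\mathcal P_0$, let
$$\Gamma(Q,P)=\sum_f\pi(f)\,E_P\!\left[e^{\eta(f^Q-E_Q[f^Q])}\right].$$
This is affine in $P$, and Hoeffding's lemma gives $\Gamma(P,P)\le e^{\eta^2/2}<e^{\eta^2}$. So the relatively open sets $\{P:\Gamma(Q,P)<e^{\eta^2}\}$ cover $\mathcal P_0$. Take a finite subcover. By the minimax theorem, some lottery over the corresponding finitely many $Q$ has $E\,\Gamma(Q,P)\le e^{\eta^2}$ for all $P\in\mathcal P_0$. Draw $Q^t$ from this lottery.

Taking $P=\Pr$ and iterating gives $E\sum_fe^{\eta U_{T_0}(f)}\le|\mathcal T|e^{\eta^2T_0}$. By Jensen's inequality,
$$E\max_fU_{T_0}(f)\le\eta^{-1}\log|\mathcal T|+\eta T_0\lesssim\eta T_0.$$
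Hoeffding's lemma gives the same bound for the martingales $\sum_t(E_{\Pr}[f^{Q^t}]-f^{Q^t}(x_t,y_t))$. Adding the two bounds,
$$E\max_f\frac1{T_0}\sum_t\left(E_{\Pr}[f^{Q^t}]-E_{Q^t}[f^{Q^t}]\right)\lesssim\eta.\tag{11}$$

*Step 3: forming one table.* For each $x$, independently, choose $\tau(x)$ uniformly from $\{1,\dots,T_0\}$. Let $Q^\circ(x,\cdot)=Q^{\tau(x)}(x,\cdot)$. By (F1), there is a set $\mathcal L$ of loss functions with $\log|\mathcal L|\lesssim n$ such that every $H_L$ is within $\eta$, on $S$, of $H_{L'}$ for some $L'\in\mathcal L$. Define
$$e_1=\max_{f\in\mathcal T}\sum_{x,y}(\Pr(x,y)-Q^\circ(x,y))f(Q^\circ_x,y),$$
$$e_2=\max_{L\in\mathcal L}\Big(\sum_xH_L(Q^\circ(x,\cdot))-V_{\mathcal P}(L)\Big)_+.$$
Both are nonnegative, since $\mathcal T$ is closed under negation. We claim that $E[e_1+e_2]\lesssim\eta$.

To see this, fix the $Q^t$. For $f\in\mathcal T$ and $L\in\mathcal L$, let
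$$\xi_f(x,t)=\sum_y(\Pr(x,y)-Q^t(x,y))f(Q^t_x,y),\qquad \xi_L(x,t)=H_L(Q^t(x,\cdot))-H_L(\Pr(x,\cdot)).$$
Each is bounded in absolute value by $b(x,t)=\|Q^t(x,\cdot)-\Pr(x,\cdot)\|_1$. By (10), $E_\tau\sum_xb(x,\tau(x))^2\le16k/T_0$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$E_\tau\max_\xi\Big|\sum_x\xi(x,\tau(x))-\frac1{T_0}\sum_{t,x}\xi(x,t)\Big|\le2\sqrt{\frac{16k}{T_0}}\sqrt{2\log(2|\mathcal T|+2|\mathcal L|)}\lesssim\eta.$$
The claim for $e_1$ now follows from (11). The claim for $e_2$ follows from (1), since every $Q^t$ lies in $\mathcal P$.

By Markov's inequality, $e_1+e_2\lesssim\eta$ with conditional probability at least $3/4$. The overall probability is at least $9/16$. Suppose that this event occurs.

*Step 4: the partition.* The constant $-1$ is a test, so $Q^\circ$ has total mass at most $1+e_1\lesssim1$. By (1), replacing $L$ by its approximation in $\mathcal L$ changes $V_{\mathcal P}$ by at most $\eta$. Hence
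$$\sum_xH_L(Q^\circ(x,\cdot))\le V_{\mathcal P}(L)+O(\eta)\quad\text{for every }L.$$

Let $\nu$ be the distribution of $Q^\circ_x$ when $x$ is drawn in proportion to the mass of its row. Choose a partition in $\mathcal F$ for $\nu$, as in Theorem 4.1. (If $Q^\circ=0$, any will do.) Let $\mathcal C$ group the observations $x$ by the cell containing $Q^\circ_x$. This choice does not use $\Pr$. By homogeneity of $H_L$,
$$\sum_CH_L(Q^\circ(C,\cdot))\le\sum_xH_L(Q^\circ(x,\cdot))+O(\eta).$$
Finally, the signs of the differences $\Pr(C,y)-Q^\circ(C,y)$ define a test, so $\sum_C\|\Pr(C,\cdot)-Q^\circ(C,\cdot)\|_1\le e_1$. Since $H_L$ is 1-Lipschitz, (4) follows. ∎

### Proof of Theorem 3.3

We choose $\eta$ below. Run the procedure of Proposition 4.2 on $J=\lceil\log_2(2/\beta)\rceil$ disjoint samples. With probability at least $1-\beta/2$, one of the resulting partitions satisfies (4).

Let $N\lesssim n$ bound their numbers of cells, and let $\Lambda=\log(8kNJ/\beta)$. Draw $T_1=\lceil N\Lambda/\eta^2\rceil$ further samples. For each of the partitions, let $T_C$ be the number of these samples in cell $C$. Let $\tilde m_C=T_C/T_1$, and let $\tilde v_C$ be the empirical distribution of $Y$ in that cell. Form the rectangular set given by
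$$\mathcal M=\{m:\|m-\tilde m\|_1\le2\eta\},\qquad R_C=\Big\{v\in\Delta(\mathcal Y):\max_y|v(y)-\tilde v_C(y)|\le\sqrt{\Lambda/T_C}\Big\},$$
with $R_C=\Delta(\mathcal Y)$ if $T_C=0$.

By Hoeffding's inequality and a union bound over sign vectors, the true cell probabilities fall outside $\mathcal M$ with probability at most $2^Ne^{-2N\Lambda}\le e^{-\Lambda}$. Conditional on $T_C$, the true distribution $v_C$ of $Y$ given $C$ falls outside $R_C$ with probability at most $2ke^{-2\Lambda}$. So all $J$ rectangular sets contain $\Pr$, except with probability at most $J(2kN+1)e^{-\Lambda}\le\beta/2$.

Suppose that they do. Then $h_L(R_C)\le H_L(v_C)+2k\sqrt{\Lambda/T_C}$ whenever $T_C>0$. By Cauchy–Schwarz,
$$\sum_{C:\,T_C>0}\tilde m_C\sqrt{\Lambda/T_C}\le\sqrt{N\Lambda/T_1}\le\eta.$$
Therefore, for every $m\in\mathcal M$,
$$\sum_Cm_Ch_L(R_C)\le\sum_{C:\,T_C>0}\tilde m_CH_L(v_C)+(2k+2)\eta\le\sum_CH_L(\Pr(C,\cdot))+(2k+4)\eta.$$
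For a partition satisfying (4), Proposition 3.2 now gives $V_{\mathcal R}(L)\le V_{\mathcal P}(L)+K'\eta$ for all $L$, where $K'\ge1$ depends only on $k$. Set $\eta=\epsilon/K'$.

Condition (b) does not mention $\Pr$. The procedure can therefore output a candidate that satisfies (b) whenever there is one, and an arbitrary candidate otherwise. With probability at least $1-\beta$, its output satisfies both (a) and (b). The number of samples used is
$$2J\lceil n/\eta^2\rceil+T_1\lesssim\epsilon^{-(k+3)/2}\log\frac1{\epsilon\beta}.\qquad∎$$

### Proof of Corollary 3.4

Conditioning a convex set of distributions gives a convex set. Calibration then follows as in Proposition 3.2. The forecast on $C$ is contained in $R_C$, and $h_L$ is monotone under inclusion. So for $Q\in\mathcal P'$,
$$E_Q[h_L(\Pi)]\le\sum_CQ(C)h_L(R_C)\le V_{\mathcal R}(L)\le V_{\mathcal P}(L)+\epsilon.\qquad∎$$

In the last two proofs we translate coordinates so that the uniform distribution on $\mathcal Y$ is the origin. We specify the loss of an action by its expectation, which is an affine function of the distribution $z\in\mathbb R^d$. We take $\epsilon$ sufficiently small in terms of $k$. All the conditional distributions below then give every outcome probability at least $1/(2k)$.

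### Proof of Theorem 5.1

*Step 1: the set $\mathcal P$.* Let $s=16\sqrt\epsilon$ and $\rho=16\epsilon$. Let $\mathcal X$ be a grid of spacing $s$ in $[0,1/(8k^2)]^d$, with $2\lfloor1/(16k^2s)\rfloor$ points along each axis. Split it into pairs $\{x_i^+,x_i^-\}$ of neighbors, for $i=1,\dots,M$. Then $M\gtrsim\epsilon^{-d/2}$.

For $\theta\in[-1,1]^M$, let $\Pr_\theta$ make $X$ uniform and give $Y$ the conditional distribution
$$z_\theta(x_i^\pm)=x_i^\pm\pm\rho\theta_i\mathbf e_d,$$
where $\mathbf e_d$ is the last basis vector. Let $\mathcal P=\{\Pr_\theta\}$. This is a polytope, since $\Pr_\theta$ is affine in $\theta$.

Fix a randomized update $\Pi$. The joint distribution of $(X,\Pi)$ does not depend on $\theta$. Let $\Sigma$ be the set of $\sigma\in\{-1,1\}^M$ such that $\Pi$ is $\epsilon$-adequate for $\Pr_\sigma$. In Steps 2–4, suppose that $\Sigma$ is nonempty.

*Step 2: the forecasts are narrow.* Consider the two loss functions with a single action and losses $\mathbf 1[y=d]$ and $\mathbf 1[y\ne d]$. Their a priori values sum to 1, because the marginal of $Y$ does not depend on $\theta$. Their values $h_L(R)$ sum to $1+w(R)$, where $w(R)$ is the length of the range of the last coordinate on $R$. By (3),
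$$E[w(\Pi)]\le2\epsilon.\tag{12}$$

*Step 3: the forecast nearly determines $X$.* Consider the loss function $L$ with actions $a\in\mathcal X$ and expected losses $\ell_a(z)=\frac12+|a|^2-2\langle a,z\rangle$. Its values lie in $[0,1]$. Since paired points are at distance $s$, the expected loss of the rule $a=x$ varies by at most $2\rho s$ as $\theta$ varies. So for $\sigma\in\Sigma$,
$$V_{\mathcal P}(L)\le E[\ell_X(z_\sigma(X))]+2\rho s.$$
Let $\hat X$ be drawn from a minimax action for $\Pi$. By calibration and (3), $E[\ell_{\hat X}(z_\sigma(X))]\le V_{\mathcal P}(L)+\epsilon$. If $a\ne x$, then
$$\ell_a(z_\sigma(x))-\ell_x(z_\sigma(x))\ge|a-x|^2-2\rho|a-x|\ge s^2/2.$$
Thus the probability $p$ that $\hat X\ne X$ satisfies
$$p\le\frac{2(\epsilon+2\rho s)}{s^2}=\frac1{128}+4\sqrt\epsilon\le\frac1{32}.$$

*Step 4: the members of $\Sigma$ agree on most coordinates.* Call a pair, and each of its two points, *undecided* if two members of $\Sigma$ differ in its coordinate. Let $u$ be the fraction of pairs that are undecided.

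Suppose that $x$ is undecided, as witnessed by $\sigma$ and $\sigma'$, and let $R$ be published with positive probability. The distributions of $Y$ given $\Pi=R$ under $\Pr_\sigma$ and $\Pr_{\sigma'}$ both lie in $R$. The last coordinates of $z_\sigma$ and $z_{\sigma'}$ differ by $2\rho$ at $x$, and by at most $2\rho$ elsewhere. Hence
$$w(R)\ge2\rho\big(\mathbf 1[x\text{ undecided}]\Pr(X=x\mid\Pi=R)-\Pr(X\ne x\mid\Pi=R)\big).$$
This inequality is trivially true for the other $x$ as well.

Given $\Pi$, the variables $\hat X$ and $X$ are independent. Substituting $\hat X$ for $x$ and averaging gives $E[w(\Pi)]\ge2\rho(u-2p)$. With (12), this gives $u\le\frac1{16}+\frac1{16}=\frac18$.

The output of the procedure therefore determines guesses for at least $7M/8$ coordinates of $\sigma$. All of them are correct whenever the output is adequate for $\Pr_\sigma$. If $\Sigma$ is empty, we guess every coordinate arbitrarily.

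*Step 5: such guesses require many samples.* Draw $\sigma$ uniformly. The likelihood factorizes over the pairs, so the coordinates of $\sigma$ are independent given the sample and the procedure's coins.

Let $\lambda_i$ be the log-likelihood ratio of the sample for $\sigma$ against $\sigma$ with its $i$th coordinate reversed. Then $|\lambda_i|$ is a function of the sample, and each value of $\sigma_i$ has posterior probability at least $e^{-|\lambda_i|}/2$. Bounding Kullback–Leibler divergence by $\chi^2$-divergence gives
$$E\lambda_i\le\kappa:=16k\rho^2T/M.$$
Since $Ee^{-\lambda_i}=1$, the negative part of $\lambda_i$ has mean at most 1. So $E|\lambda_i|\le\kappa+2$.

With probability at least $1/2$, we have $\sum_i|\lambda_i|\le2M(\kappa+2)$. In that case, at most $M/2$ coordinates have $|\lambda_i|>4(\kappa+2)$. At least $3M/8$ of the guesses are then wrong, independently, each with posterior probability at least $q=e^{-4(\kappa+2)}/2$. Consequently,
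$$\beta\ge\tfrac12\left(1-e^{-3Mq/8}\right).$$
As $\beta\le1/4$, this implies that $3Mq/8\le4\beta$. Hence
$$\kappa\ge\tfrac14\log\frac{3M}{64\beta}-2\ge\tfrac18\log\frac M\beta$$
for small $\epsilon$. Thus $T\gtrsim M\epsilon^{-2}\log(M/\beta)$, and the theorem follows from $M\gtrsim\epsilon^{-(k-1)/2}$. ∎

### Proof of Theorem 5.2

*Step 1: the set $\mathcal P$.* Let $\gamma=192\epsilon$, and write $z=(b,t)$ with $b\in\mathbb R^{d-1}$ and $t\in\mathbb R$. Choose $b_1,\dots,b_M\in[0,1/(8k^2)]^{d-1}$ at mutual distances at least $2\sqrt\gamma$, with $M\gtrsim\gamma^{-(d-1)/2}$. If $d=1$, take $M=1$.

Let $\mathcal X=\{1,\dots,M\}\times\{1,2\}$. For $\theta\in[-1,1]^M$, the distribution $\Pr_\theta$ gives $(i,1)$ and $(i,2)$ probabilities $1/(3M)$ and $2/(3M)$. The conditional distributions of $Y$ at these observations are, respectively,
$$(b_i,\,-|b_i|^2+2\gamma\theta_i)\quad\text{and}\quad(b_i,\,-|b_i|^2+\gamma\theta_i).$$
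Let $\mathcal P=\{\Pr_\theta\}$.

*Step 2: the loss functions.* For $\sigma\in\{-1,1\}^M$, let $L^\sigma$ have actions $0,\dots,M$ and expected losses $(1+g_a)/2$, where
$$g_0=t/2,\qquad g_j=-t/2-2\langle b_j,b\rangle+|b_j|^2+\gamma\sigma_j.$$
The losses lie in $[0,1]$. At the point $(b_i,-|b_i|^2+u)$,
$$g_j-g_0=|b_i-b_j|^2+\gamma\sigma_j-u.$$
So, under $\Pr_\sigma$, the best action at $(i,1)$ is $i$ if $\sigma_i=1$, and is $0$ if $\sigma_i=-1$. Every other action loses at least $\gamma/2$ more. At $(i,2)$, both $0$ and $i$ are best.

Consider the rule that takes the best action at $(i,1)$ and the other member of $\{0,i\}$ at $(i,2)$. The two actions have opposite slopes in $t$, and $\frac13\cdot2\gamma=\frac23\cdot\gamma$. The expected loss of this rule is therefore independent of $\theta$. It follows that $V_{\mathcal P}(L^\sigma)$ is the Bayes risk under $\Pr_\sigma$.

Suppose that $\Pi$ is $\epsilon$-useful for $\Pr_\sigma$, and fix minimax actions that witness this for $L^\sigma$. Let $p_i$ be the probability that the client misses the best action at $(i,1)$. Then
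$$\sum_ip_i\le6M\epsilon/\gamma=M/32.\tag{13}$$

*Step 3: a useful update nearly determines $\sigma$.* Suppose that $\Pi$ is also $\epsilon$-useful for $\Pr_{\sigma'}$, with corresponding probabilities $p_i'$. Let $\alpha$ and $\alpha'$ be minimax actions for the same forecast under $L^\sigma$ and $L^{\sigma'}$. For each action, these two loss functions differ by a constant. Adding the two optimality inequalities gives
$$\sum_{j\ge1}(\sigma_j-\sigma'_j)(\alpha(j)-\alpha'(j))\le0.$$
If $\sigma_i=1$ and $\sigma_i'=-1$, it follows that
$$\alpha(i)\le\sum_{j\ne0,i}\alpha(j)+\sum_{j\ne0}\alpha'(j)\le(1-\alpha(i))+(1-\alpha'(0)).$$
Averaging over the forecast published at $(i,1)$ gives $1\le2p_i+p_i'$. By symmetry, $p_i+p_i'\ge1/2$ wherever $\sigma$ and $\sigma'$ differ. By (13), they differ in at most $M/8$ coordinates.

*Step 4: conclusion.* Estimate $\sigma$ by any sign vector for which the output of the procedure is useful, or arbitrarily if there is none. The expected number of wrong coordinates is at most $M/8+\beta M\le3M/8$.

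By Assouad's lemma, this number is, on average over $\sigma$, at least $M(1-\tau)/2$. Here $\tau$ is the largest total variation distance between the distributions of the sample under two sign vectors that differ in one coordinate. So $\tau\ge1/4$. For one observation, the Kullback–Leibler divergence between such distributions is $\lesssim\gamma^2/M$. Pinsker's inequality now gives
$$T\gtrsim M/\gamma^2\gtrsim\epsilon^{-(k+2)/2}.\qquad∎$$
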